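# After guessing, the integrality gap of the minimum sum of radii LP is strictly between 2 and 3

Claude

*Autonomous unpublished manuscript*

## Abstract

In the minimum sum of radii problem, we cover a finite metric space by at most $k$ balls of minimum total radius, possibly leaving $m$ outliers. The classical algorithms guess a constant number of the largest balls and compare their cost with a natural linear program. The best known factor against this bound is $3+\epsilon$, and $3$ has been described as the natural limit of these methods.

We show that the true limit of the relaxation is neither $3$ nor the value $2$ known from $k$-center. First, we construct instances without outliers whose integrality gap tends to $850/423>2.009$, for any constant number of guessed balls. Second, we prove that the gap is at most $8/3+\epsilon$, even with outliers, once sufficiently many balls are guessed. Here every input point may be a center.

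We then consider generalized lower bounds, where the best known factor against the relaxation is $3.5+\epsilon$. In this setting, the gap tends to exactly $3$ as the number of guessed balls grows.

## 1 Introduction.

An instance of Minimum Sum of Radii consists of a finite metric space $(X,d)$ and an integer $k$. A *pair* $F=(i,r)$, with center $i\in X$ and radius $r_F=r\ge0$, covers the ball $B(i,r)=\{j\in X:d(i,j)\le r\}$. We seek a family $S$ of at most $k$ pairs that covers $X$ and minimizes $\mathrm{sr}(S)=\sum_{F\in S}r_F$. In the version with outliers, $m$ points may stay uncovered. We denote the optimal cost by $\mathrm{OPT}$.

Charikar and Panigrahy [5] obtained the approximation ratio $3.504+\epsilon$, and Friggstad and Jamshidian [8] obtained $3.389$. Ahmadian and Swamy [1] gave the first constant ratios with outliers and lower bounds. Buchem, Ettmayr, Rosado, and Wiese [3] then reached $3+\epsilon$ with outliers, and $3.5+\epsilon$ for generalized lower bounds.

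These results rest on the following relaxation. A *guess* is a family $\Gamma$ of $t\le k$ pairs. Let $\rho$ be its smallest radius, let $X'$ be the set of points that it leaves uncovered, and let $k'=k-t$. With $\mathcal B=\{(i,d(i,j)):i,j\in X,\ d(i,j)\le\rho\}$, consider

$$
(P)\qquad
\begin{aligned}
\min\ &\sum_{F\in\mathcal B}r_Fx_F\\
\text{s.t. }&\sum_{F\text{ covers }j}x_F+y_j\ge1\quad\forall j\in X',\\
&\sum_Fx_F\le k',\qquad\sum_jy_j\le m,\qquad x,y\ge0.
\end{aligned}
$$

Let $\mathrm{val}$ be its optimal value, and put $\mathrm{LP}(\Gamma)=\mathrm{sr}(\Gamma)+\mathrm{val}$. A guess is *correct* if it consists of the $t$ largest pairs of an optimal solution. In that case $\mathrm{LP}(\Gamma)\le\mathrm{OPT}$. By the *integrality gap* we mean

$$\limsup_{t\to\infty}\ \sup\ \frac{\mathrm{OPT}}{\mathrm{LP}(\Gamma)},$$

where the supremum ranges over instances with $\mathrm{OPT}>0$ and correct guesses of size $t$. No analysis against this relaxation can prove a smaller ratio.

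There are two natural candidates for the gap. The first is $3$: Buchem et al. [3, Appendix A] give instances on which their dual solution is almost three times cheaper than the optimum. However, these instances have $k$ infinitely distant components. Each component receives exactly one unit of $x$, so every pair in the support covers a whole component. Thus the relaxation itself is exact there.

The second candidate is $2$. This is the gap for $k$-center, even with outliers [4]. It is also the asymptotic upper bound for covering a connected unweighted graph by any number of balls of positive integer radii [2].

### 1.1 Our contribution.

We rule out both candidates, and we determine the gap for generalized lower bounds. All entries below hold with and without outliers.

| Setting | Our lower bound | Our upper bound | Previous upper bound |
|---|---|---|---|
| no lower bounds | $850/423$ | $8/3$ | $3$ [3] |
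| generalized lower bounds | $3$ | $3$ | $3.5$ [3] |

Section 2 contains our main construction. A factor of $2$ arises when each point avoids one of many fractionally opened centers, as in the examples of [3, 11]. To exceed $2$, we let balls of different scales cut through each other. The fractional solution can then use one small ball to repair two cuts, while an integral solution pays for them separately. We know of no earlier lower bound above $2$.

In Section 3 we prove the upper bound of $8/3$. As in [3], we study components of tight pairs, but we also use an optimal *primal* solution. If a component has much dual weight, one ball covers it cheaply. If some point is covered only by nearly largest balls, we make that point a center. In the remaining case, the largest ball does not need to be tripled.

Appendix A treats generalized lower bounds. Without lower bounds, the exact gap within $[850/423,\,8/3]$ remains open.

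### 1.2 Other related work.

Grandoni, Gupta, and Yadav [10] recently gave a PTAS for Minimum Sum of Radii, and Feng et al. [7] gave one with outliers. Both use dynamic programming and compare with the integral optimum, so they do not bound the integrality gap. Indeed, [10] uses the factor $3$ for the Lagrangian form of $(P)$ as a tool. Our results concern the strength of the relaxation and do not compete with these approximation ratios. For Minimum Sum of Diameters, Eube and Röglin [6] improved the analysis of [3] to $4+\epsilon$, and a $2$-approximation is now known [7].

## 2 A gap larger than 2 without outliers.

Our instances consist of copies of one graph with its shortest-path metric. We call its vertices *facilities* and *clients*, but every vertex may be a center.

**Lemma 1.** *For all integers $h\ge3$ and $k\ge1$ there is a connected edge-weighted graph with $50h$ facilities, whose diameter is bounded by a function of $h$ alone, such that:*

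1. *The clients have a fractional cover of cost $\frac{423}{17}\cdot\frac h{h-1}$. It uses one pair per facility, each with weight at most $1$ and radius less than $25$.*
2. *Every family of at most $k$ pairs that covers all clients costs at least $50$.*

We prove the two parts in Subsections 2.1 and 2.2. They imply our lower bound.

**Theorem 2.** *For every $t\ge1$ and $\eta>0$ there is an instance, without outliers or lower bounds, in which every correct guess $\Gamma$ of size $t$ satisfies*
$$\mathrm{OPT}\ge\left(\tfrac{850}{423}-\eta\right)\mathrm{LP}(\Gamma).$$

*Proof.* Let $k=2t+100hM$. Take $M$ copies of the graph, and $t$ further pieces that each have $k+1$ points at pairwise distance $25$. Let $\Delta=\Delta(h)$ bound the diameter of every piece. Put distinct pieces at a common distance larger than $(M+t)\Delta$.

No ball of an optimal solution meets two pieces, and every radius in it is at most $\Delta$. Hence $\mathrm{OPT}\ge50M$. Each of the $t$ additional pieces contains a point that is not a center, so it needs a radius of at least $25$. Thus $\rho\ge25$ and $\mathrm{sr}(\Gamma)\le t\Delta$.

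Use the fractional cover in each copy, a pair of radius $0$ at each facility, and a pair of radius $25$ in each additional piece. The total weight is at most $100hM+t=k'$. Therefore
$$\mathrm{LP}(\Gamma)\le t(\Delta+25)+M\cdot\frac{423}{17}\cdot\frac h{h-1}.$$
Choose first $h$ and then $M$ sufficiently large. ∎

### 2.1 The graph and its fractional solution.

We use $50$ *labels*. Each label $g$ has a width $w(g)$ and a multiplicity $\nu(g)$. In the table, $j$ ranges over $1,\dots,8$, and $u_j=24+3j$.

| Label | $C$ | $U_j$ | $V_j$ | $G$ | $A_j$ | $E_j$ | $F_j$ | $T_j$ |
|---|---|---|---|---|---|---|---|---|
| $w$ | $26$ | $u_j$ | $u_j+1$ | $2$ | $2$ | $1$ | $1$ | $3$ |
| $\nu$ | $1$ | $1$ | $1$ | $2$ | $1$ | $1$ | $2$ | $2(j-1)$ |

The labels $C,U_j,V_j$ are *wide*, and the others are *narrow*.

A *type* is one of the following sets of labels. Block $0$ consists of the *core* $o$ and eight *anchors* $z_j$:
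$$o=\{C\}\cup\{U_l,V_l:1\le l\le8\},\qquad z_j=(o\setminus\{U_j,V_j\})\cup\{G\}.$$
For $1\le j\le8$, let $H_j=\{T_j\}\cup\{U_l,V_l:l>j\}$. Block $j$ consists of the five types

$$
\begin{aligned}
a_j&=H_j\cup\{U_j,V_j,A_j\},& b_j&=H_j\cup\{U_j,V_j,E_j\},& c_j&=H_j\cup\{V_j,A_j,E_j\},\\
e_j&=H_j\cup\{V_j,F_j\},& f_j&=H_j\cup\{A_j,F_j\}.
\end{aligned}
$$

The multiplicities in every type sum to $17$. Each narrow label occurs in only one block.

The facilities are the elements $(g,s)$, where $g$ is a label and $s\in[h]$. For each type $\tau$ and each map $\phi:\tau\to[h]$, we create $k+1$ clients of type $\tau$. We join each of them to every facility $(g,s)$ with $g\in\tau$ and $s\ne\phi(g)$ by an edge of length $w(g)/2$. The graph is connected. A shortest path visits each facility at most once, so the diameter is bounded in terms of $h$.

*Proof of Lemma 1, part 1.* At each facility $(g,s)$, give weight $\nu(g)/(17(h-1))$ to the pair of radius $w(g)/2$. Every client is covered with weight at least $1$. Moreover,
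$$\sum_g\nu(g)w(g)=26+4+\sum_{j=1}^8\big(2u_j+1+5+6(j-1)\big)=846.$$
The cost is therefore $\frac{846}{34}\cdot\frac h{h-1}$. ∎

For a ratio of exactly $2$, this sum would be $17\cdot50=850$. Intuitively, each of the eight blocks forces three extra units on integral solutions, one for each of $U_j,V_j,A_j$. The fractional solution pays only two, through $E_j$ and one unit of $F_j$. The anchors prevent an escape by moving the center into the block. They cost four units, but all blocks share them.

### 2.2 The cost of integral solutions.

A *route* from a type $\sigma$ to a type $\tau$ is a nonempty sequence of labels. It starts with a label of $\sigma$, ends with a label of $\tau$, and any two consecutive labels lie in a common type. Let $\delta(\sigma,\tau)$ be the least total width of a route. This function is symmetric, and distinct clients of types $\sigma,\tau$ have distance at least $\delta(\sigma,\tau)$.

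**Lemma 3.** *Let $\sigma,\tau$ be types and let $1\le j\le8$.*

1. *We have $\delta(\sigma,\tau)\ge1$, $\delta(\sigma,a_j)\ge2$, $\delta(\sigma,z_j)\ge2$, and $\delta(\sigma,o)\ge26$.*
2. *If $\delta(\sigma,b_j)<3$ or $\delta(\sigma,c_j)<2$, then $E_j\in\sigma$. If $\delta(\sigma,e_j)<3$ or $\delta(\sigma,f_j)<2$, then $F_j\in\sigma$.*
3. *If $\tau$ lies in block $j$ and $\sigma$ does not, then*
$$\delta(\sigma,\tau)\ge u_j,\quad\delta(\sigma,c_j)\ge u_j+1,\quad\delta(\sigma,f_j)\ge u_j+2,\quad\delta(z_j,\tau)\ge u_j+2.$$

*Proof.* For part 1, consider the last label of a route. In part 2, the route must end with $E_j$ or $F_j$, respectively, and can contain only labels of width $1$. No type contains two such labels, so the route repeats a single label.

For part 3, the route contains a wide label. The last one lies in a type of block $j$, so it is $U_l$ or $V_l$ with $l\ge j$. This gives the first bound, and it gives all four if $l>j$. Suppose that $l=j$.

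- To reach $c_j$ after $U_j$, another label is needed.
- To reach $f_j$ after $V_j$, another label is needed. After $U_j$, further width at least $2$ is needed, since no type contains both $U_j$ and $F_j$.
- A route from $z_j$ starts with a label of width at least $2$ that is neither $U_j$ nor $V_j$. ∎

*Proof of Lemma 1, part 2.* Consider a cover of the clients by at most $k$ pairs, and discard pairs that cover no client.

Suppose that two pairs, with radii $r\ge r'$, are centered at facilities with the same label $g$. Then $r'\ge w(g)/2$. Since $h\ge3$, some client is adjacent to both centers. A pair at this client with radius $r+w(g)/2$ replaces both at no extra cost. We may thus assume that each label has at most one facility that is a center.

For each type we can now choose a client, its *witness*, that is neither a center nor adjacent to one. We identify types with their witnesses.

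A pair centered at a client has *offset* $0$, and its only *source* is the client's type. A pair centered at a facility with label $g$ has offset $w(g)/2$, and its sources are the types containing $g$. If a pair of radius $r$ covers the witness $\tau$, then
$$r\ge\text{offset}+\delta(\sigma,\tau)\quad\text{for some source }\sigma.\tag{1}$$

We first show that, for $j\ge1$,
$$\text{covering }c_j,f_j\text{ costs at least }2,\qquad\text{covering }a_j,b_j,e_j\text{ costs at least }3.\tag{2}$$
No type contains both $E_j$ and $F_j$. Hence a pair with a source containing $E_j$ and a source containing $F_j$ is centered at a facility of width at least $2$, so its offset is at least $1$. By (1) and Lemma 3, no pair of radius below $2$ covers both $c_j,f_j$. Likewise, no pair of radius below $3$ covers all of $a_j,b_j,e_j$. If several pairs are used, they cost at least $1+1$ and $2+1$, respectively. This proves (2).

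If a center is a client or a narrow facility, all its sources lie in one block. We call such a pair *local* if its radius is below $26$. A local pair covers witnesses only in its own block.

Let $j\ge1$ be the largest index of a block with a witness covered by a nonlocal pair, and put $j=0$ if there is no such index. By (2), the local pairs of blocks $j+1,\dots,8$ cost at least $3(8-j)$. It suffices to show that the other pairs cost at least $26+3j$.

Let $K_0$ be a pair covering the core. Its radius is at least $26$, which settles the case $j=0$. Now let $j\ge1$, so that our target is $u_j+2$. Let $K$ be a nonlocal pair of radius $r$ that covers a witness in block $j$.

**Case 1: the center of $K$ is a facility with a wide label $g$.** If $g$ does not occur in block $j$, then $r\ge13+u_j$ by Lemma 3. Otherwise the offset of $K$ is at least $u_j/2$. Whether or not $K=K_0$, the family $\{K,K_0\}$ then costs at least $u_j/2+26$. This is at least $u_j+2$, since $u_j\le48$.

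In the remaining cases $r\ge26$. If $K\ne K_0$, these two pairs cost at least $52$. So assume that $K=K_0$ and $r<u_j+2$.

**Case 2: the center is a client or narrow facility of block $j$.** Since $K$ covers the core, $r\ge u_j$. By Lemma 3, it misses $z_j$, and covering $z_j$ costs at least $2$ more.

**Case 3: the center is a client or narrow facility of another block.** Again $r\ge u_j$. If $r<u_j+1$, then $K$ misses $c_j$ and $f_j$, which cost at least $2$ more. Otherwise it still misses $f_j$, which costs at least $1$ more.

The additional pairs in Cases 2 and 3 cover witnesses in blocks $0$ or $j$. They were therefore not counted among the local pairs of later blocks. This completes the proof. ∎

## 3 An upper bound of $8/3+\epsilon$ with outliers.

Fix a guess for which $(P)$ is feasible. Let $\mathrm{out}(S)$ be the number of points of $X'$ that a family $S$ leaves uncovered. We first treat both budgets with Lagrangian multipliers.

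**Lemma 4.** *For all $\lambda,\mu\ge0$ there is a family $S$ with radii at most $14\rho$ such that*
$$\tfrac38\mathrm{sr}(S)+\lambda|S|+\mu\,\mathrm{out}(S)\le\mathrm{val}+\lambda k'+\mu m.$$

We prove this in Subsection 3.1. In Subsection 3.2 we restore the budgets. An *enlargement* of $(i,r)$ is a pair $(i,r')$ with $r'\ge r$.

**Lemma 5.** *For every $\epsilon>0$ there is a constant $D_\epsilon$ with the following property. Let $S$ be a finitely supported random family with radii at most $\bar\rho$, such that $\mathbb E|S|\le k'$ and $\mathbb E\,\mathrm{out}(S)\le m$. Then there is a family $S'$ of enlargements of pairs in its support with*
$$|S'|\le k',\qquad\mathrm{out}(S')\le m,\qquad\mathrm{sr}(S')\le(1+\epsilon)\,\mathbb E\,\mathrm{sr}(S)+D_\epsilon\bar\rho.$$

**Theorem 6.** *For every $\epsilon>0$ there is a $t_0$ such that, in every instance with outliers and without lower bounds, every guess $\Gamma$ of size at least $t_0$ with feasible $(P)$ satisfies $\mathrm{OPT}\le(8/3+\epsilon)\,\mathrm{LP}(\Gamma)$.*

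*Proof.* After shrinking radii to distances between points and removing duplicates, only finitely many families occur in Lemma 4. Consider the LP over distributions on these families that minimizes $\frac38\mathbb E\,\mathrm{sr}(S)$ subject to $\mathbb E|S|\le k'$ and $\mathbb E\,\mathrm{out}(S)\le m$. Its dual has value
$$\sup_{\lambda,\mu\ge0}\ \min_S\Big(\tfrac38\mathrm{sr}(S)+\lambda(|S|-k')+\mu(\mathrm{out}(S)-m)\Big)\le\mathrm{val}.$$
Hence there is a feasible distribution with $\mathbb E\,\mathrm{sr}(S)\le\frac83\mathrm{val}$.

Apply Lemma 5 with $\epsilon/3$ and add $\Gamma$. This gives a feasible solution of cost at most
$$\mathrm{sr}(\Gamma)+(\tfrac83+\epsilon)\mathrm{val}+14D_{\epsilon/3}\,\rho.$$
Since $\rho\le\mathrm{sr}(\Gamma)/t_0$, any $t_0\ge14D_{\epsilon/3}$ suffices. ∎

### 3.1 Rounding the Lagrangian relaxation.

For $Y\subseteq X'$, let $L(Y)$ be the minimum of
$$\sum_{F\in\mathcal B}(r_F+\lambda)x_F+\mu\sum_{j\in Y}y_j$$
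subject to nonnegativity and the covering constraints for $Y$. Then $L(X')\le\mathrm{val}+\lambda k'+\mu m$. When we use a pair as a set, we mean the points of $Y$ that it covers.

Fix an optimal solution $(x,y)$ and an optimal dual solution $\alpha\ge0$. The *support* consists of the nonempty pairs with $x_F>0$. By complementary slackness,
$$\alpha(F)=r_F+\lambda\ \text{ for support pairs }F,\qquad\alpha_j=\mu\ \text{ if }y_j>0.$$

Suppose that $W'\subseteq Z\subseteq Y$ and that every support pair meeting $W'$ lies inside $Z$. Deleting these pairs and the variables $y_j$ with $j\in W'$ leaves a feasible solution for $Y\setminus Z$. It saves at least $\sum_{j\in W'}\alpha_j(\sum_{F\ni j}x_F+y_j)$. Thus
$$L(Y\setminus Z)\le L(Y)-\alpha(W').\tag{3}$$

Form the bipartite graph that joins each support pair $F$ to its points by edges of length $r_F$. Its distances, denoted by $\mathrm{dist}$, dominate the metric distances when pairs are placed at their centers.

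Consider a component containing a pair. Let $W$ be its point set, let $A$ be a pair in it with the largest radius $R$, and put
$$a=\alpha(W)-\lambda,\qquad\mathrm{ecc}(v)=\max_{j\in W}\mathrm{dist}(v,j).$$

A list $Q$ of pairs of the component, possibly with repetitions, is *thin* if every point lies in at most two of its members. Its *length* is $\ell(Q)=2\,\mathrm{sr}(Q)$. Summing the tight constraints shows that a nonempty thin list satisfies
$$\ell(Q)/4+\lambda\le\alpha\Big(\bigcup Q\Big),\qquad\text{and hence}\qquad\ell(Q)\le4a.\tag{4}$$
For a list with one member, this follows directly from tightness.

A pair in the interior of a path contains two points, so its radius is positive. Consequently, only consecutive pairs on a shortest path can intersect. In particular, the pairs on a shortest path form a thin list.

The next lemma is proved in Appendix B.

**Lemma 7.** *If $a\ge3R/2$, some vertex $v$ of the component has $\mathrm{ecc}(v)\le8a/3$.*

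*Proof of Lemma 4.* Charge $\frac38r+\lambda$ for opening a pair of radius $r$, and $\mu$ for declaring an outlier. We show by induction on $|Y|$ that $Y$ can be handled with total charge at most $L(Y)$. It suffices to handle a nonempty set $Z$ with charge at most $L(Y)-L(Y\setminus Z)$, using radii at most $14\rho$.

If a point $j$ lies in no support pair, then $y_j\ge1$, and we declare it an outlier. Otherwise, take a component as above and use the first case that applies.

**Case 1: $\mathrm{ecc}(A)>14R$.** The pairs on a shortest path from $A$ to a farthest point have length more than $15R$. Take an initial part $Q$ of this list with length $\ell\in[15R,17R)$.

Consecutive vertices on the path are at distance at most $R$. So some vertex on it is within distance $\ell/2+R/2$ of all points of $W'=\bigcup Q$. Open a pair there with radius $\ell/2+5R/2<11R$. It covers every support pair meeting $W'$. Its charge is
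$$\frac{3\ell+15R}{16}+\lambda\le\frac\ell4+\lambda\le\alpha(W'),$$
so (3) applies.

**Case 2: $a\ge3R/2$.** Cover $W$ from a vertex of minimum eccentricity. The radius is at most $14R$, and it is at most $8a/3$ by Lemma 7. The charge is at most $a+\lambda=\alpha(W)$, so (3) applies.

**Case 3: some $z\in W$ has $y_z=0$, and all support pairs containing $z$ have radius at least $3R/4$.** Open $(z,2R)$, which covers all these pairs. Their total weight is at least $1$. Deleting them saves at least $3R/4+\lambda$, which equals our charge.

**Case 4: none of the above holds.** Scan the pairs of the component by nonincreasing radius, starting with $A$. Keep a pair if it is disjoint from those kept so far. Let $I$ be the resulting family, and let $s=\mathrm{sr}(I)-R$. Tightness gives $R+s\le a$, so $s<R/2$.

Open $A$ with radius $5R/2$, and open the other members of $I$ with tripled radii. A point $z\in W$ with $y_z=0$ lies in a support pair of radius below $3R/4$. This pair meets a member of $I$ whose radius is at least as large. Whether that member is $A$ or another pair, $z$ is covered.

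Thus each of the $n_0$ uncovered points of $W$ has dual value $\mu$ and lies outside $\bigcup I$. We declare these points outliers. Since $s<R/2$, the total charge is
$$\tfrac{15}{16}R+\tfrac98s+\lambda|I|+\mu n_0\le R+s+\lambda|I|+\mu n_0\le\alpha(W).$$
Now (3) with $Z=W'=W$ completes the induction. ∎

### 3.2 Restoring the two budgets.

Without outliers, Grandoni, Gupta, and Yadav [10] combine two solutions at almost no loss. We use their ideas of replacing an expensive region by one ball and choosing among regions by a small LP. We form the regions by region growing [9], and we also keep track of outliers.

**Lemma 8.** *For every $\epsilon\in(0,1)$ there is a constant $D$ with the following property. Let $S$ take at most two values, with radii at most $\bar\rho$ and $\mathbb E|S|\le k'$. Then some family $S'$ of enlargements has radii at most $D\bar\rho$ and satisfies*
$$|S'|\le k',\qquad\mathrm{out}(S')\le\mathbb E\,\mathrm{out}(S),\qquad\mathrm{sr}(S')\le(1+2\epsilon)\,\mathbb E\,\mathrm{sr}(S)+2D\bar\rho.$$

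*Proof.* Let $S=S_1$ with probability $p\le1/2$, and $S=S_2$ otherwise. Choose an integer $q\ge1$ with $(1-\epsilon)^{-q}\ge(4q+1)/\epsilon$, and put $D=4q+1$. On the disjoint union of $S_1$ and $S_2$, join pairs from different families if they cover a common point of $X'$.

*Regions.* Take a largest remaining pair as a *seed*, and let $r$ be its radius. Let $L_0,L_1,\dots$ be its breadth-first layers in the remaining graph, and put $c_s=\mathrm{sr}(L_0\cup\dots\cup L_s)$. The layers alternate between the two families. Thus $q$ of the indices $1,\dots,2q$ correspond to possibly empty layers of $S_2$.

If one of these indices satisfies $\mathrm{sr}(L_s)\le\epsilon c_s$, choose it and call the region *light*. Otherwise choose the last of them and call the region *heavy*. In the heavy case, $c_s\ge(1-\epsilon)^{-q}r\ge Dr/\epsilon$. Remove the region $Z=L_0\cup\dots\cup L_s$ and repeat.

Let $Y_Z$ be the points of $X'$ covered by $Z$ and by no earlier region. The seed, enlarged to radius $Dr$, covers $Y_Z$.

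*Options.* Option 2 for $Z$ is $S_2\cap Z$. Option 1 depends on the kind of region.

- In a light region, take $S_1\cap Z$. Assign each pair of $L_s$ to a neighbor in $L_{s-1}$. Enlarge each such neighbor by twice the largest radius assigned to it.
- In a heavy region, take only the seed with radius $Dr\le\epsilon c_s$. Here $S_1\cap Z\supseteq L_{s-1}\ne\emptyset$.

In both cases, option 1 has at most $|S_1\cap Z|$ pairs and costs at most $\mathrm{sr}(S_1\cap Z)+2\epsilon\,\mathrm{sr}(Z)$.

Option $i$ covers every point of $Y_Z$ that $S_i$ covers. Indeed, a pair covering such a point belongs to no earlier region. Moreover, only pairs in $L_s$ have neighbors in later regions, and both options cover the pairs of $L_s$.

*Choosing options.* Give option 1 weight $p$ and option 2 weight $1-p$ in every region, and count coverage only inside $Y_Z$. This fractional choice uses at most $k'$ pairs and covers at least $|X'|-\mathbb E\,\mathrm{out}(S)$ points. Since $p\le1/2$, it costs at most $(1+2\epsilon)\mathbb E\,\mathrm{sr}(S)$.

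Let the weights vary by region, and minimize the cost subject to these two constraints. An optimal vertex has at most two fractional regions. Keep its integral choices, and let $\kappa$ be the number of pairs still available.

If a fractional region uses $n_Z$ pairs fractionally, it covers at most $\min(1,n_Z)|Y_Z|$ points. Also, $\sum_Zn_Z\le\kappa$ over the fractional regions, and $\kappa$ is an integer. We therefore lose no coverage by fully covering the $\kappa$ fractional regions with largest $|Y_Z|$, or all of them if there are fewer. Their enlarged seeds cost at most $2D\bar\rho$. ∎

*Proof of Lemma 5.* Consider all distributions on the given support with $\mathbb E|S|\le k'$. They form a polytope whose vertices have support size at most two. Decompose our distribution into such vertices and apply Lemma 8 to each. We obtain a distribution on families of size at most $k'$, with at most $m$ expected outliers and radii at most $D\bar\rho$.

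Among the distributions on these new families with at most $m$ expected outliers, some cheapest one has support size at most two. Apply Lemma 8 again. The result meets both budgets and costs at most
$$(1+2\epsilon)^2\,\mathbb E\,\mathrm{sr}(S)+(6D+2D^2)\bar\rho.$$
Rescaling $\epsilon$ completes the proof. ∎

## A The gap is exactly 3 for generalized lower bounds.

In this setting [3], each point $i$ has a family $\mathcal X_i\subseteq2^X$ that is closed under supersets. Each point other than the outliers is assigned to one center covering it. The set assigned to a center $i$ must belong to $\mathcal X_i$.

Let $d_i$ be the least radius with $B(i,d_i)\in\mathcal X_i$, or $\infty$ if there is none. The guess and $(P)$ may use only pairs $(i,r)$ with $r\ge d_i$.

**Theorem 9.** *With generalized lower bounds, the integrality gap is $3$, with and without outliers. The lower bound holds for every fixed guess size, already for nonuniform cardinality bounds.*

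*Proof.* For the upper bound, we use the greedy tripling of [5, 8]. Given $\lambda,\mu$, scan the support of an optimal solution for $L(X')$ by nonincreasing radius. Keep a maximal disjoint family and triple its radii. Every uncovered point has $y_j>0$, and hence $\alpha_j=\mu$. The resulting family $S$ satisfies
$$\tfrac13\mathrm{sr}(S)+\lambda|S|+\mu\,\mathrm{out}(S)\le\alpha(X')=L(X').$$

Apply duality and Lemma 5 as in Theorem 6, and add $\Gamma$ with tripled radii. We obtain at most $k$ pairs with at most $m$ outliers and cost at most
$$3\,\mathrm{sr}(\Gamma)+(3+\epsilon)\mathrm{val}+3D_{\epsilon/3}\,\rho.$$
For $t\ge3D_{\epsilon/3}/\epsilon$, this is at most $(3+\epsilon)\mathrm{LP}(\Gamma)$. Lemma 5 only enlarges pairs, so every pair $(i,r)$ has $r\ge3d_i$.

We enforce the lower bounds by merging, in the spirit of [1]. Scan the pairs by nonincreasing radius. Keep $(i,r)$ if its inner ball $B(i,r/3)$ is disjoint from the inner balls kept so far. Otherwise, it meets the inner ball of a kept pair $(i',r')$ with $r'\ge r$, and
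$$B(i,r)\subseteq B(i',r'/3+4r/3)\subseteq B(i',r'+r).$$
After the scan, add each discarded radius to that of its kept pair. The total cost does not change. Assign each kept inner ball to its own center, and assign the other covered points to any kept pair covering them. All lower bounds now hold.

For the lower bound, take $h\ge5$ facilities and one client for each set of two facilities. Join this client by unit edges to the other $h-2$ facilities. Use $M\ge t$ sufficiently distant copies of this graph, and put $k=t+2hM$. Give facilities the cardinality bound $1$. Give clients the bound $|X|+1$, so that they cannot be centers.

One pair of radius $3$ covers a copy. A family of cost below $3$ in a copy has at most two pairs of radius at least $1$, and these cover only adjacent clients. It therefore misses a client. Hence $\mathrm{OPT}=3M$, and every correct guess has $\rho\ge1$ and $\mathrm{sr}(\Gamma)\le3t$.

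At each facility, put weight $1$ on radius $0$ and weight $1/(h-2)$ on radius $1$. This shows that $\mathrm{LP}(\Gamma)\le3t+Mh/(h-2)$. Letting $M$ and $h$ grow gives the ratio $3$. ∎

## B Proof of Lemma 7.

We follow a strategy used in [2] and [3, Appendix C]: take a long path, and then a second path from a point far from its middle. Thin lists let us account for intersections between the two paths.

The claim is trivial for $R=0$. Suppose that $R>0$ and that every vertex has eccentricity greater than $8a/3$. We construct a thin list of length greater than $4a$, which contradicts (4).

Let $P=(F_1,\dots,F_n)$ be the pairs on a shortest path from $F_1=A$ to a farthest point. Let $r_l$ be the radius of $F_l$, and put $p_l=2(r_1+\dots+r_l)$. Give $F_l$ the *position* $p_l-r_l$, and give the next point on the path the position $p_l$. Distances between path vertices are then differences of positions. Moreover,
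$$\Lambda:=p_n=R+\mathrm{ecc}(A)>8a/3+R.$$

**Choosing a middle vertex.** We choose a path vertex $c$ with position $s\in[4a/3,\,4a/3+R]$. If some pair has such a position, we take it.

Otherwise, note that $F_1$ lies before this interval and $F_n$ lies after it. So the interval lies strictly between the positions of some $F_i$ and $F_{i+1}$. Since all radii are at most $R$, we have $4a/3<p_i<4a/3+R$. We take the point at position $s=p_i$. As $p_1=2R\le4a/3$, we have $i\ge2$, and therefore
$$2r_i=p_i-p_{i-1}<4a/3-R.\tag{5}$$
With either choice, $\min(s,\Lambda-s)\ge4a/3$.

**The second path.** Take a point $v$ with $\mathrm{dist}(c,v)>8a/3$. List the pairs on a shortest path from $v$ to $c$, stopping at the first pair $J$ that meets a pair of $P$. Call this list $Q$. Its members other than $J$ are disjoint from all pairs of $P$. For every $x\in J$, we have $\mathrm{dist}(x,v)\le\ell(Q)$, so
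$$\ell(Q)>8a/3-\mathrm{dist}(c,x).\tag{6}$$

Call a point of $F_l\cap F_{l+1}$ a *joint at* $p_l$. Every point in two pairs of $P$ is a joint. A joint at $p_l\ne s$ has distance at most $|p_l-s|$ from $c$, through whichever of its two pairs lies toward $c$.

**Case 1: $J$ contains no joint.** Then $P$ and $Q$ together are thin. A point $x\in J\cap\bigcup P$ has $\mathrm{dist}(c,x)\le\max(s,\Lambda-s)$. By (6), the total length exceeds $8a/3+\min(s,\Lambda-s)\ge4a$.

**Case 2: $J$ contains joints, all strictly on one side of $s$.** Suppose that they lie before $s$, and let $p_l$ be the last of their positions. Then $(F_{l+1},\dots,F_n)$ and $Q$ together are thin. Their length exceeds
$$(\Lambda-p_l)+8a/3-(s-p_l)\ge4a.$$
If they lie after $s$, let $p_l$ be the first position. Then $(F_1,\dots,F_l)$ and $Q$ together are thin, with length greater than $p_l+8a/3-(p_l-s)\ge4a$.

**Case 3: $J$ contains a joint at $s$, or joints on both sides of $s$.** We claim that some $x\in J$ has $\mathrm{dist}(c,x)\le4a/3-R$.

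If $x$ is a joint at $s$, then $c$ is the point at $p_i$. Both $c$ and $x$ lie in $F_i$, and the claim follows from (5).

Otherwise, $J$ contains joints at $p_l<s<p_{l'}$. We can travel from $F_l$ to $F_{l'+1}$ through $J$, and $P$ comes from a shortest path. Hence $p_{l'}-p_l\le2r_J\le2R$. One of the two joints is thus within distance $R\le4a/3-R$ of $c$.

Now $P$ together with $Q$ without $J$ is thin. By (6), its length exceeds
$$(8a/3+R)+\big(8a/3-(4a/3-R)\big)-2R=4a.$$

Each case contradicts (4), which proves the lemma. ∎
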